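\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{An Inverse-Cube Law for the Cost of Synchronization\\ in a Multi-Stage Queuing Model of a Parallel Computer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much random service times slow down a parallel computer whose processors wait for their neighbors. Identical processors occupy a finite, connected, $\Delta$-regular graph and share a Poisson input of load $\lambda<1$. Each is a series of $N$ M/M/s queues. They are coupled by the throttling rule of Barnard, Huang, and Hauck, whose parameter $\beta\in(0,1]$ lets a processor run about $W=(1-\beta)\lambda s$ units of data ahead of its neighbors. Let $L=1+\log\Delta$. For $N\ge C(1+W^2/(sL))^2$, we prove that the stationary mean amount of data per stage exceeds the deterministic prediction by an amount of order $s^2L^2/(W+\sqrt{sL})^3$ if $L\le s$, and of order $L$ otherwise. All constants depend only on $\lambda$. For a fixed graph, load, and $\beta<1$, we find the exact asymptotics of this excess as $s\to\infty$ with $N$ proportional to $s^2$. If $N/s^2$ is then sent to infinity, the excess is asymptotic to $\kappa_G(\lambda s)^2/W^3$, where $\kappa_G$ depends only on the graph and equals $\pi^2/4$ for two processors.
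\end{abstract}

\section{Introduction}

Stochastic systems with synchronization constraints have long served as models of parallel work. Examples include assembly-like queues \cite{harrison}, fork-join queues and networks (e.g., \cite{bms,bmt,fj}), and the random surfaces formed by the local clocks of a distributed simulation \cite{korniss}. In such systems a task cannot start until several others have finished, so random delays accumulate instead of averaging out. Deterministic fluid models miss this effect, and one would like to know the size of the error.

Barnard, Huang, and Hauck \cite{bhh} proposed a deterministic model of an asynchronous parallel computer (see also \cite{hhv}). Every processor moves data through a long sequence of stages, and it slows down when it is short of data or too far ahead of a neighbor. Daneshvar, Barnard, Hauck, and Timofeyev \cite{dbht} introduced the stochastic version of one processor, a series of M/M/s queues with a product-form stationary distribution. They left the stochastic parallel architecture for future work.

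In this paper, we analyze that architecture by using the throughputs of \cite{bhh} as the jump rates of a Markov chain. We consider identical processors on a finite, connected, $\Delta$-regular graph, with a common Poisson input of load $\lambda<1$. In the deterministic model such processors never wait for one another, and each stage holds $\lambda s$ units of data. We call the additional data held in the stochastic steady state the \emph{cost of synchronization}. By Little's law, it is proportional to the additional response time.

Let $W=(1-\beta)\lambda s$ be the lead permitted by the coupling parameter $\beta$, and let $L=1+\log\Delta$. Theorem \ref{th1} shows that, with at least $C(1+W^2/(sL))^2$ stages, the cost per stage is of order
\begin{equation}\label{Gamma}
\Gamma=\begin{cases}\dfrac{s^2L^2}{(W+\sqrt{sL})^3},& L\le s,\\[2mm] L,& L>s.\end{cases}
\end{equation}
The constants depend only on $\lambda$, and in particular not on the number of processors. For long pipelines on a ring, the relative increase in response time is thus of order $s^{-1/2}$ when $\beta=1$, but of order $s^{-2}$ for every fixed $\beta<1$. Theorem \ref{th2} gives the exact asymptotics for a fixed graph, load, and $\beta<1$, when $s\to\infty$ and the number of stages is proportional to $s^2$. Theorem \ref{th3} shows that for two processors the constant obtained by then lengthening the pipeline is $\pi^2/4$.

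The exponent $3$ has a simple heuristic explanation. Units of data that are served in parallel overtake one another, which smooths out delays. After $t$ stages, two uncoupled processors therefore differ by only about $\sqrt s\,t^{1/4}$. They use up the permitted lead after $W^4/s^2$ stages and then lose an amount of order $W$.

The logarithmic regime in \eqref{Gamma} is the analog of the classical fork-join penalty \cite{bms}, for which multi-stage upper bounds appear in \cite{fj}. Those works rely on the max-plus recursions of single-server queues, which are not available here for $s\ge2$. An inverse-cube force is well known for an equilibrium random line confined between walls \cite{fisher,velenik}, and the Appendix is a version of that classical calculation. Reflected heat equations have been obtained as limits of reversible interface models in \cite{fo,el}. The contribution of this paper is to establish such a law, uniformly in the graph, for a non-reversible queuing network whose stationary distribution is unknown. The main tool is Lemma \ref{lem:block}, a dyadic construction in the spirit of Kolmogorov chaining, which shows that waiting on short time scales is negligible.

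Section \ref{sec2} introduces the model and proves that it is stable. Section \ref{sec3} proves the two-sided bound, and Section \ref{sec4} derives the exact asymptotics. Section \ref{sec5} contains conclusions and open questions. The Appendix supplies a calculation used in Section \ref{sec4}.

\section{Model for the Flow of Information in a Parallel Computer}\label{sec2}

Let $G$ be a finite connected graph with vertex set $V$, in which every vertex has $\Delta\ge1$ neighbors. We write $j\sim i$ for adjacency, $d_G$ for the graph distance, and $\av{\cdot}$ for the average over $i\in V$. Let $h_{i,k}(t)$ be the number of units of data for which processor $i$ has completed stage $k\in\{1,\dots,N\}$. Every arrival supplies one unit to each processor, so $h_{i,0}=A$, where $A$ is a Poisson process of rate $c_0$. The amount of data at the site $x=(i,k)$ is
\[
\sigma_{i,k}=h_{i,k-1}-h_{i,k}.
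\]
The \emph{predecessors} of $(i,k)$ are the sites $(j,k-1)$ with $j=i$ or $j\sim i$.

\subsection{Neighbor Throttling}

Let $c>c_0>0$ be the maximum processing rate, $\sigma_*\ge1$ an integer, and $v(z)=\max\{0,\min\{1,z/\sigma_*\}\}$ the throttling function. Following \cite[(2.4)--(2.8)]{bhh}, we fix $\beta\in(0,1]$ and let $h_{i,k}$ increase by one at rate
\[
c\,v\Big(\min\Big\{\sigma_{i,k},\ \beta^{-1}\min_{j\sim i}(h_{j,k-1}-h_{i,k})\Big\}\Big).
\]
Without the second term, this is the model of \cite{dbht}. We work on the set of states where $h_x\le h_y$ for every predecessor $y$ of $x$, which the dynamics preserves.

Put $s=\sigma_*$ and $\lambda=c_0/c$, and choose the unit of time so that $c=s$. The input rate is then $a=\lambda s$, and the jump rates are
\begin{equation}\label{rate}
r_{i,k}=\min\Big\{s,\ \sigma_{i,k},\ \beta^{-1}\min_{j\sim i}(h_{j,k-1}-h_{i,k})\Big\}.
\end{equation}
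As in the introduction, $W=(1-\beta)a$ and $L=1+\log\Delta$. Unless stated otherwise, $C$ denotes a positive constant that depends only on $\lambda$ and may change from line to line.

\subsection{Stochastic Model as a Positive Recurrent Markov Chain}

We attach to each site $x$ an independent unit-rate Poisson point process on $\R\times(0,\infty)$. A point $(t,z)$ causes a jump of $h_x$ if $z\le r_x(t-)$. The differences $A-h_x$ form a Markov chain, whose generator we denote by $\mathbf Q$. The chain is irreducible: by serving the stages in order, any state can be emptied, and any state can be reached from the empty one after enough arrivals.

\begin{lemma}\label{lem:stable}
Let $\vartheta=\frac{1-\lambda}{3}\min\{1,\sqrt{L/s}\}$. The chain is positive recurrent, and there is a number $0<\rho\le C(\sqrt{sL}+L)$ such that, in the steady state,
\[
\bE\exp\big(\vartheta[A-h_{i,k}-(a+\rho)k]\big)\le1\qquad\text{for all }i,k.
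\]
\end{lemma}

\begin{proof}
Set $a'=a+3\vartheta s\le s$ and $\rho=3\vartheta s+\vartheta^{-1}\log\big(9(\Delta+1)/(1-\lambda)^2\big)$. Let $Z_x$ be the exponential in the statement, and let $\bar Z_x$ be the average of $Z_y$ over the predecessors $y$ of $x$. We have $r_x\ge\min\{s,\min_y(h_y-h_x)\}$, $z_+\le\vartheta^{-1}e^{\vartheta z}$, and $\vartheta^2s\ge(1-\lambda)^2/9$. Therefore
\[
a'-r_x\le\sum_y(a'-h_y+h_x)_+\le\frac{(1-\lambda)^2}{9\vartheta}\,\frac{\bar Z_x}{Z_x}\le\vartheta s\,\frac{\bar Z_x}{Z_x}.
\]
Since $ae^\vartheta\le a'-\vartheta s$, it follows that
\[
\mathbf QZ_x=(1-e^{-\vartheta})(ae^\vartheta-r_x)Z_x\le(1-e^{-\vartheta})\,\vartheta s\,(\bar Z_x-Z_x).
\]
Note that $Z_{i,0}=1$. Foster's criterion \cite{mt}, applied to $\sum_{k=1}^N2^{-k}\av{Z_{i,k}}$, gives positive recurrence. Starting from the empty state, induction on $k$ gives $\bE Z_x(t)\le1$ for all $t$. Fatou's lemma completes the proof.
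\end{proof}

No stage affects an earlier one, so the stationary distributions for different $N$ are consistent. From now on we use the stationary process with all stages $k\ge1$ and all times $t\in\R$, normalized by $A(0)=0$. Its filtration is $\cF_t$. The martingales $dM_x=dh_x-r_x\,dt$, $k\geq 1$, have no common jumps.

\subsection{Stochastic Model as a Perturbation of the Deterministic Model}

The deterministic model $\dot h_x=r_x$ with input $at$ has the steady solution $at-ak$. We define the lag behind this solution and the lost throughput by
\[
w(t,i,k)=at-ak-h_{i,k}(t),\qquad g_x=\sigma_x-r_x\ge0.
\]
We set $g_x=M_x=0$ for $k\le0$. Since $\bE r_x=a$ in the steady state, the excess data in the first $N$ stages is
\begin{equation}\label{S}
S_{i,N}:=\sum_{k=1}^N(\bE\sigma_{i,k}-a)=\sum_{k=1}^N\bE g_{i,k}=\bE w(t,i,N),\qquad S_N:=\av{S_{i,N}}.
\end{equation}
The cost per stage is $S_N/N$. The mean response time, averaged over processors, is $N+S_N/a$.

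Let $Df(i,k)=f(i,k-1)-f(i,k)$. Then $\sigma=a-Dw$, and for $k\ge1$,
\begin{equation}\label{eq:w}
dw=[Dw+g(w)]\,dt-dM,
\end{equation}
where, by \eqref{rate},
\begin{equation}\label{eq:g}
g_x(w)=\max\Big\{0,\ a-s-Dw(x),\ \beta^{-1}\max_{j\sim i}\big[w(j,k-1)-w(i,k-1)+(1-\beta)Dw(x)-W\big]\Big\}.
\end{equation}
We use \eqref{eq:g} to define $g_x$ on all real fields. It depends only on the values on the set $\mathcal B_x$ consisting of $x$ and its predecessors, and it is $(2/\beta)$-Lipschitz in the maximum norm. The drift $Dw+g(w)=a-r$ is nondecreasing in the values of $w$ at the predecessors.

Finally, for $j\sim i$ the inequality $\beta r_{i,k+1}\le h_{j,k}-h_{i,k+1}$ can be written as
\begin{equation}\label{lead}
h_{i,k}-h_{j,k}\le(1-\beta)r_{i,k+1}+g_{i,k+1}.
\end{equation}
The right-hand side is nonnegative and has mean $W+\bE g_{i,k+1}$. In this sense $W$ is the permitted lead.

\section{Analysis of the Cost of Synchronization}\label{sec3}

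\subsection{Preliminary Estimates}

Let $p_t(n)=e^{-t}t^n/n!$ for $n\ge0$, and $p_t(n)=0$ for $n<0$. The semigroup generated by $D$ acts on fields on $V\times\Z$ by $P_tf(i,k)=\sum_np_t(n)f(i,k-n)$. The noise accumulated during $I=[t_0,t_1]$ is the field
\[
Y_I=-\int_{t_0}^{t_1}P_{t_1-t}\,dM(t).
\]
We have $r_x\le s$, $\sum_np_t(n)^2\le t^{-1/2}$, and $e^z-1-z\le z^2e^{|z|}/2$. The exponential martingale of a counting process therefore gives
\begin{equation}\label{mgf}
\bE\big[e^{\gamma Y_I(x)}\mid\cF_{t_0}\big]\le\exp\big(\gamma^2e^{|\gamma|}s\sqrt{|I|}\big),\qquad\gamma\in\R.
\end{equation}
Define $\theta_T=\sqrt{L/s}\;T^{-1/4}$. If $L\le s$, $T\ge1$, and $|I|\le T$, then for every $z>0$,
\begin{equation}\label{mgf2}
\bE\big[e^{z\theta_T|Y_I(x)|}\mid\cF_{t_0}\big]\le2\exp(z^2e^zL).
\end{equation}

Fix $0<\eps\le(1-\lambda)/8$. Lipschitz constants of fields will refer to the metric
\[
d\big((i,k),(j,l)\big)=d_G(i,j)+\eps|k-l|.
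\]
They are not increased by $P_t$. The smallest $\delta$-Lipschitz field above $f$ is
\[
\cE_\delta f(x)=\sup_y\,[f(y)-\delta\,d(x,y)].
\]
For $\theta>0$ it satisfies
\begin{equation}\label{env}
\cE_{\delta+\delta'}(f+f')\le\cE_\delta f+\cE_{\delta'}f',\qquad
e^{\theta\cE_\delta f(x)}\le\sum_ye^{-\theta\delta d(x,y)}e^{\theta f(y)}.
\end{equation}
At most $\Delta^n$ processors lie at distance $n$ from a given one. Summing geometric series gives
\begin{equation}\label{sum}
\sum_{y\ne x}e^{-z\,d(x,y)}\le e^{-\eps z/2}\qquad\text{for }z\ge C_\eps L.
\end{equation}
These bounds also show that all envelopes below are almost surely finite.

\subsection{Upper Bound}

In the next two lemmas we assume that
\begin{equation}\label{hyp}
L\le s\quad\text{and}\quad\rho\le\eps W/2,
\end{equation}
and we write $W_\eps=(1-2\eps)W$. The first lemma removes the effect of the input and of the initial state.

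\begin{lemma}\label{lem:psi}
There is a random function $\psi(t,k)$, $t,k\ge0$, for which the field $u$, equal to $w-\psi$ for $k\ge1$ and to $0$ for $k\le0$, has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $du\le[Du+g(\psi+u)]\,dt-dM$ for $k\ge1$.
\item $g(\psi+f)=0$ for every $W_\eps$-Lipschitz field $f$.
\item $u(0)\le b_0$, where $b_0\ge0$ is $\cF_0$-measurable and $\sup_x\bE e^{\vartheta b_0(x)}\le2$.
\item $\bE\psi(t,N)\le4s/(\eps W)+CWe^{-N/C}$ for $t\ge2N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=\eps W/2$, $w_0(t)=at-A(t)$, and $\bar w_0(t)=\sup_{t'}[w_0(t')-\gamma|t-t'|]$. The processes $\exp(\frac\gamma s(\pm w_0(t)-\gamma t))$, $t\geq0$, are supermartingales. The maximal inequality, used in both time directions, gives $\bE\bar w_0(t)\le2s/\gamma$.

Let $\xi_k$ be a sum of $k$ independent unit exponentials, let $\Pi_t$ be Poisson with mean $t$, and let $\mathsf E$ average over these auxiliary variables only. Define
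\[
\psi(t,k)=\mathsf E\,\bar w_0\big((t-\xi_k)_+\big)+\gamma\,\mathsf E(k-\Pi_t)_+.
\]
Then $\partial_t\psi=D\psi$ and $|D\psi|\le\eps W$ for $k\ge1$. Moreover, $\psi(t,0)\ge w_0(t)$ and $\psi(0,k)\ge\gamma k$.

Property (i) follows from \eqref{eq:w} and the monotonicity of the drift. Property (ii) follows from \eqref{eq:g}, because $|D(\psi+f)|\le2\eps W\le s-a$. For (iii), take $b_0=(w(0)-\gamma k)_+\mathbf 1_{k\ge1}$ and use Lemma \ref{lem:stable} with $\rho\le\gamma$. The Poisson tail bound gives (iv).
\end{proof}

The function $\psi$ is not adapted, but it enters the comparison below only pathwise. The next lemma is the central estimate. Starting from a field whose Lipschitz constant is smaller than necessary by $\delta$, throttling has almost no effect for a time of order $\delta^4/(sL)^2$.

\begin{lemma}\label{lem:block}
There is a constant $K_0$, depending only on $\eps$ and on a positive lower bound for $\beta$, with the following property. Let $I=[t_0,t_0+T]$ with $t_0\geq0$ and $T\ge1$, and let $0<\delta<W_\eps$ satisfy $\theta_T\delta\ge K_0L$. Then there is an $\cF_{t_0+T}$-measurable field $R_I\ge0$ with
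\begin{equation}\label{Rbound}
\log\bE\big[e^{\theta_TR_I(x)}\mid\cF_{t_0}\big]\le e^{-\eps\theta_T\delta/100}\qquad\text{for all }x,
\end{equation}
such that, almost surely, every $(W_\eps-\delta)$-Lipschitz field $f\ge u(t_0)$ satisfies
\begin{equation}\label{block}
u(t_0+T)\le P_Tf+Y_I+R_I.
\end{equation}
\end{lemma}

\begin{proof}
Write $\theta=\theta_T$. In this proof expectations are conditional on $\cF_{t_0}$, and $C$ may depend on $\eps$ and on the lower bound for $\beta$. We use induction on $\lfloor\log_2T\rfloor$.

\medskip\noindent\textbf{Case 1: $1\le T<2$.} Write $Y_t=Y_{[t_0,t]}$ and define
\[
\eta_t(x)=\frac2\beta\max_{y\in\mathcal B_x}\Big(|Y_t(y)|-\frac{\eps\delta}4\Big)_+,\qquad
\zeta_t=\cE_{\delta/4}\eta_t,\qquad
R_t=\int_{t_0}^tP_{t-t'}\zeta_{t'}\,dt'.
\]
Let $b(t)=P_{t-t_0}f+Y_t+R_t$. The field $R_t$ is $\delta/2$-Lipschitz. So is the truncation of $Y_t$ to $[-\eps\delta/4,\eps\delta/4]$, since distinct sites are at distance at least $\eps$. Replacing $Y_t$ by its truncation thus makes $b$ a $W_\eps$-Lipschitz field. Lemma \ref{lem:psi}(ii) and the Lipschitz bound on $g$ now give $g(\psi+b)\le\eta_t\le\zeta_t$. Hence
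\[
db=[Db+\zeta_t]\,dt-dM\ge[Db+g(\psi+b)]\,dt-dM.
\]
For $k\le0$ we have $b\ge0=u$. For $k\ge1$ the difference $u-b$ is absolutely continuous in time, and monotonicity of the drift yields
\begin{equation}\label{gronwall}
\frac d{dt}(u-b)_+(x)\le C\max_{y\in\mathcal B_x}(u-b)_+(y).
\end{equation}
Gronwall's inequality and induction on $k$ give $u\le b$. This is \eqref{block} with $R_I=R_{t_0+T}$.

By Jensen's inequality, $\bE e^{\theta R_I(x)}\le\sup_{t,x'}\bE e^{2\theta\zeta_t(x')}$. In addition,
\[
e^{2\theta\zeta_t(x')}\le1+\sum_{x''}e^{-\theta\delta d(x',x'')/2}\sum_{y\in\mathcal B_{x''}}\exp\Big(\frac{4\theta}\beta\Big(|Y_t(y)|-\frac{\eps\delta}4\Big)\Big).
\]
By \eqref{mgf2} and \eqref{sum}, the expectation is at most $1+e^{CL-\eps\theta\delta}$. This proves \eqref{Rbound} if $K_0$ is large.

\medskip\noindent\textbf{Case 2: $T\ge2$.} Split $I$ into halves $I_1,I_2$, and put $\delta'=2^{-1/8}\delta$ and $\delta''=\delta-\delta'\ge2\delta/25$. Since $\theta_{T/2}\delta'=2^{1/8}\theta\delta\ge K_0L$, the induction hypothesis applies to both halves with $\delta'$. Denote the corresponding fields by $Y_1,R_1$ and $Y_2,R_2$.

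At the midpoint, $u$ lies below $P_{T/2}f+\cE_{\delta''}(Y_1+R_1)$, which is $(W_\eps-\delta')$-Lipschitz. Applying the hypothesis on $I_2$ to this field, and using $Y_I=P_{T/2}Y_1+Y_2$, we obtain \eqref{block} with
\[
R_I=P_{T/2}X+R_2,\qquad X=\cE_{\delta''}(Y_1+R_1)-Y_1\ge0.
\]
By \eqref{env},
\[
e^{\theta X(x)}\le e^{\theta R_1(x)}+\sum_{y\ne x}e^{-\theta\delta''d(x,y)}\,e^{\theta R_1(y)}\,e^{\theta(Y_1(y)-Y_1(x))}.
\]
Let $\varrho=\exp(-2^{1/8}\eps\theta\delta/100)$. The hypothesis controls $R_1$ at the larger exponent $\theta_{T/2}=2^{1/4}\theta$. H\"older's inequality, \eqref{mgf2}, and \eqref{sum} therefore give
\[
\bE e^{\theta X(x)}\le e^\varrho\big(1+e^{CL-\eps\theta\delta/25}\big).
\]
Conditioning at the midpoint to handle $R_2$, and using Jensen's inequality for $P_{T/2}$, we find
\[
\log\bE e^{\theta R_I(x)}\le2\varrho+e^{CL-\eps\theta\delta/25}.
\]
The right-hand side is at most $e^{-\eps\theta\delta/100}$ whenever $\theta\delta\ge K_0L$, for a choice of $K_0$ that does not depend on $T$.
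\end{proof}

Apply Lemma \ref{lem:block} on the intervals $[lT,(l+1)T]$, and now write $Y_l,R_l$ for their fields. Starting from $b_0$ in Lemma \ref{lem:psi}, we obtain $\cF_{lT}$-measurable fields $b_l$ with
\begin{equation}\label{iterate}
u(lT)\le b_l,\qquad b_{l+1}=P_T\cE_{W_\eps-\delta}b_l+Y_l+R_l.
\end{equation}

\begin{proposition}\label{prop:upper}
For every $i\in V$ and $N\ge1$, $S_{i,N}\le C(W+N\Gamma)$.
\end{proposition}

\begin{proof}
The two lemmas use only the inequality $\le$ in \eqref{eq:w}. By \eqref{rate}, it remains true when $\beta$ is increased in the definitions of $g$ and $W$. We may thus replace $\beta$ by $\max\{\beta,1/2\}$, which changes $W$ by a factor of at most two.

Take $\eps=(1-\lambda)/8$ and a large constant $K_1=K_1(\lambda)$. If $W\le K_1\sqrt{sL}$, then Lemma \ref{lem:stable} gives $S_{i,N}\le\rho N\le CN\Gamma$.

Otherwise, set $\delta=W/4$ and $T=(W/(4K_0\sqrt{sL}))^4$, so that $\theta=\theta_T=4K_0L/W$. For large $K_1$, condition \eqref{hyp} holds, $T\ge1$, and $\theta\le\vartheta$. By \eqref{mgf2}, \eqref{Rbound}, and the Cauchy--Schwarz inequality, $\bE[e^{\theta(Y_l+R_l)(x)/2}\mid\cF_{lT}]\le e^{CL}$. Since $W_\eps-\delta\ge2\delta$, estimates \eqref{env} and \eqref{sum} then give
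\[
\sup_x\bE e^{\theta b_{l+1}(x)/2}\le2e^{CL}\sup_x\bE e^{\theta b_l(x)/2}.
\]
Hence $\bE b_l(x)\le C(l+1)L/\theta\le C(l+1)W$. With $l=\lceil2N/T\rceil$, equation \eqref{S} and Lemma \ref{lem:psi}(iv) yield $S_{i,N}\le CW(1+N/T)$. Finally, $W/T\le C\Gamma$.
\end{proof}

\subsection{Lower Bound}

We need a standard estimate for independent simple random walks $\Sigma_1,\dots,\Sigma_J$ of $n$ steps. For an absolute constant $C$,
\begin{equation}\label{srw}
\bE\max_{j\le J}(\Sigma_j)_+\ge C^{-1}\sqrt{n\min\{n,1+\log J\}}.
\end{equation}
To see this, cut each walk into $z=\min\{n,1+\lfloor\frac13\log J\rfloor\}$ pieces of nearly equal length. By the Paley--Zygmund inequality, the sum over a piece is at least half the square root of its length with probability at least $3/32>e^{-3}$. This happens for all pieces of a given walk with probability at least $e^{-3z}\ge e^{-3}/J$, and \eqref{srw} follows.

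\begin{proposition}\label{prop:lower}
If $N\ge C(1+W^2/(sL))^2$, then $S_N\ge C^{-1}N\Gamma$.
\end{proposition}

\begin{proof}
Put $L'=\min\{L,s\}$ and $\bar g(k)=\av{\bE g_{i,k}}$. Let $T=n^2$, where the integer $n\geq1$ will be chosen below, and fix $2T\le k<N$.

\medskip\noindent\textbf{Step 1: Uncoupled processors.} From time $0$, run a second system $h'$ with the same initial state, input, and Poisson points, but with rates $h'_{j,l-1}-h'_{j,l}$. If $h'\ge h$ with equality at a site, then the rate of $h'$ there is at least that of $h$. Thus $h'\ge h$ at all times.

Let $\mathcal G$ be generated by the initial state and the input, and put $X_j=h'_{j,k}(T)$ and $\mu_j=\bE[X_j\mid\mathcal G]$. In $h'$ all units move independently at rate one. Given $\mathcal G$, the $X_j$ are therefore independent, and each is a constant plus a sum of independent Bernoulli variables. The mean of $h'-h$ solves $\partial_tf=Df+\bE g$ with zero initial and boundary data. Together with \eqref{lead}, this shows that $\Phi_i=\mu_i-\min\{X_i,\min_{j\sim i}X_j\}$ satisfies
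\begin{equation}\label{low1}
\av{\bE\Phi_i}\le\int_0^TP_t\bar g(k)\,dt+W+\bar g(k+1).
\end{equation}
The input cancels in $\mu_i-\mu_j=\sum_{l=1}^kp_T(k-l)[h_{i,l}(0)-h_{j,l}(0)]$. Hence $\omega_i=\Delta^{-1}\sum_{j\sim i}|\mu_i-\mu_j|$ satisfies, by \eqref{lead} and regularity of $G$,
\begin{equation}\label{low2}
\av{\bE\omega_i}\le2W+2P_T\bar g(k+1).
\end{equation}

\medskip\noindent\textbf{Step 2: Some neighbor falls behind.} Consider the $n$ stages $l$ with $T\le k-l<T+n$. In $h'$, a unit that starts at one of them completes stage $k$ by time $T$ with a probability in $[\gamma_0,1-\gamma_0]$, where $\gamma_0>0$ is absolute. Call processor $j$ \emph{full} if it initially has at least $\lambda sn/2$ such units. Their number is at least $\sum_lr_{j,l}(0)$, which has mean $\lambda sn$ and is at most $sn$. So $j$ is full with probability at least $\lambda/2$.

Consequently, with probability at least $\lambda/4$, at least $\lambda\Delta/4$ neighbors of $i$ are full. On this event, Markov's inequality provides a $\mathcal G$-measurable set $\mathcal J$ of at least $\lambda\Delta/8$ full neighbors with $\mu_j\le\mu_i+8\omega_i/\lambda$.

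For each $j\in\mathcal J$, select $\lceil\lambda sn/2\rceil$ of these units. Generate the Bernoulli variable of a selected unit, with parameter $p$, by first tossing a fair sign $\varsigma$ and then using the parameter $p-\gamma_0\varsigma$. Given the signs, $\mu_j-X_j$ has mean $\gamma_0\Sigma_j$, where $\Sigma_j$ is the sum of the signs for $j$, while $X_i$ has mean $\mu_i$. Jensen's inequality and \eqref{srw} give
\[
\bE[\Phi_i\mid\mathcal G]\ge C^{-1}\sqrt{snL'}-8\omega_i/\lambda
\]
on this event. Off the event, $\bE[\Phi_i\mid\mathcal G]\ge0$. Combining this with \eqref{low1} and \eqref{low2}, we obtain
\[
\sqrt{snL'}\le C\Big(W+\bar g(k+1)+P_T\bar g(k+1)+\int_0^TP_t\bar g(k)\,dt\Big).
\]
Choose $n=\lceil K_2(1+W^2/(sL'))\rceil$, with $K_2=K_2(\lambda)$ so large that $CW$ is at most half of the left-hand side. The hypothesis on $N$ ensures $N\ge4T$. Summing over $k$ gives $N\sqrt{snL'}\le CTS_N$, that is,
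\[
\frac{S_N}N\ge\frac{s^2L'^2}{C(W+\sqrt{sL'})^3}.
\]
This proves the proposition when $L\le K_3s$, for any fixed $K_3$.

\medskip\noindent\textbf{Step 3: Very large degree.} Let $t=(\log\Delta)/(2s)$ and $k\ge1$. For $j\sim i$, let $\Pi^{(j)}$ count the Poisson points of the site $(j,k)$ in $(0,t]\times(0,s]$. Let $j_*$ minimize this count, with ties broken uniformly. Then $j_*$ is a uniform neighbor of $i$, independent of the initial state, and
\[
h_{i,k+1}(t)\le h_{j_*,k}(0)+\Pi^{(j_*)},\qquad
\bE\Pi^{(j_*)}\le st\,(1-\Delta^{-1/2})^{\Delta-1}\le C.
\]
Taking expectations and averaging over $i$ gives $at\le a+\bar g(k+1)+C$. Thus $\bar g(k+1)\ge L/C$ when $L>K_3s$ and $K_3=K_3(\lambda)$ is large.
\end{proof}

If $N\ge(1+W^2/(sL))^2$, then $W\le CN\Gamma$. The two propositions therefore yield the first main result.

\begin{theorem}\label{th1}
For every $\lambda\in(0,1)$ there is a constant $C$ such that, for every finite connected $\Delta$-regular graph with $\Delta\ge1$, every integer $s\ge1$, every $\beta\in(0,1]$, and every $N\ge C(1+W^2/(sL))^2$,
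\[
C^{-1}\Gamma\le\frac{S_N}N\le C\,\Gamma,
\]
where $\Gamma$ is given by \eqref{Gamma}.
\end{theorem}

\begin{remark}
For these $N$ and fixed $\lambda$, the relative excess of the response time over its deterministic value is of order $\Gamma/s$. It tends to zero if and only if $L/s\to0$, whatever the value of $\beta$. For an uncoupled processor the excess per stage is $\bE(\sigma-s)_+$ in an M/M/s queue, which is exponentially small in $s$. Since $\Gamma\ge1/(8s)$, the cost for large $s$ is indeed caused by synchronization.
\end{remark}

\section{Exact Asymptotics for a Large Throttling Parameter}\label{sec4}

In this section $G$, $\lambda$, $\beta\in(0,1)$, and $m>0$ are fixed, and constants may depend on all of them. We let
\begin{equation}\label{limit}
s\to\infty,\qquad N/\ell^2\to m,\qquad\text{where }\ell=W^2/a=(1-\beta)^2\lambda s.
\end{equation}

\subsection{Gaussian Approximation}

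Let $\varphi_t$ be the centered Gaussian density of variance $t$, and let $H_t$ be convolution with $\varphi_t$. Fix $n\ge1$ and put $\tau=m/n$. Let $\Xi_0,\Xi_1,\dots$ be independent, continuous, centered Gaussian fields on $V\times\R$ with
\[
\bE\,\Xi_l(i,z)\,\Xi_l(j,z')=\mathbf 1_{i=j}\int_0^\tau\varphi_{2t}(z-z')\,dt.
\]
For $\alpha>0$, let $\cM_\alpha f(i,z)=\max_j[f(j,z)-\alpha d_G(i,j)]$, and define
\begin{equation}\label{U}
U_0=0,\qquad U_{l+1}=H_\tau\cM_\alpha U_l+\Xi_l,\qquad
\cK^\alpha_n(m)=\av{\bE U_n(i,0)},\qquad\cK_G(m)=\sup_n\cK^1_n(m).
\end{equation}
Thus each processor carries a stochastic heat equation, and a lag that is too small compared with a neighbor's is raised at multiples of $\tau$. The function $\cK_G$ depends only on $G$. Rescaling $z$ by $\alpha^2$ shows that
\begin{equation}\label{scale}
\sup_n\cK^\alpha_n(m)=\alpha\,\cK_G(m/\alpha^4).
\end{equation}

We first show that the jump rates are close to $a$ at most stages.

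\begin{lemma}\label{lem:rates}
Let $\omega_1,\dots,\omega_{3N}\ge0$ be deterministic weights with bounded sum and $\max_k\omega_k\to0$. Then, for every $i$,
\[
\sum_k\omega_k\big(\bE|r_{i,k}-a|+\bE g_{i,k}\big)=o(s).
\]
\end{lemma}

\begin{proof}
Fix $i$ and omit it from the notation. Write $\dot p_t(n)=p_t(n-1)-p_t(n)=\partial_tp_t(n)$. Variation of constants, started at time $-\infty$, gives
\[
\sigma_k(0)-a=\int_{-\infty}^0p_{-t}(k-1)\,(dA-a\,dt)+\sum_{l=1}^k\int_{-\infty}^0\dot p_{-t}(k-l)\,(dM_l-g_l\,dt).
\]
The martingale part has variance at most $2a$, because $\int_0^\infty p_t(k-1)^2dt\le1$ and $\int_0^\infty\sum_n\dot p_t(n)^2dt=1$. Also, $\int_0^\infty|\dot p_t(n)|\,dt\le2\max_tp_t(n)\le2(1+n)^{-1/2}$. Hence
\[
\bE|r_k-a|+\bE g_k\le\sqrt{2a}+4\sum_{l=1}^k(1+k-l)^{-1/2}\,\bE g_l.
\]
By Proposition \ref{prop:upper}, $\sum_{l\le3N}\bE g_l\le Cs$. By Young's inequality, the last term has $3$-norm at most $Cs$ as a sequence indexed by $k\le3N$. The claim follows from H\"older's inequality, since $\|\omega\|_{3/2}\to0$.
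\end{proof}

Set $T=N/n$ and $Y_l=Y_{[lT,(l+1)T]}$ for $0\le l<2n$.

\begin{lemma}\label{lem:clt}
Fix $n$, $\alpha$, and $\eps$. Let $B_0=0$ and $B_{l+1}=P_T\cE_{\alpha W}B_l+Y_l$. Then $\av{\bE B_{2n}(i,N)}/W\to\cK_n^\alpha(m)$. The same holds with $\cM_{\alpha W}$ in place of $\cE_{\alpha W}$.
\end{lemma}

\begin{proof}
We read a field attached to time $lT$, such as $B_l$ or $Y_{l-1}$, in the moving coordinate $z=(k+N-lT)/\ell$. Say that fields $f$ \emph{converge} to $F$ if two conditions hold. First, $\sup_x\bE|f(x)/W|^p$ stays bounded for every $p$. Second, the values of $f/W$ at finitely many sites with convergent coordinates $(i,z)$ tend jointly in law to the corresponding values of $F$.

We claim that $Y_0,\dots,Y_{2n-1}$ converge jointly to $0,\dots,0,\Xi_0,\dots,\Xi_{n-1}$. The moment bounds follow from \eqref{mgf}. Stochastic integrals for different processors or intervals are orthogonal. The predictable covariation of $Y_l(i,k_1)$ and $Y_l(i,k_2)$ is
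\[
\int_0^T\sum_{k\ge1}p_t(k_1-k)\,p_t(k_2-k)\,r_{i,k}\big((l+1)T-t\big)\,dt.
\]
Apply Lemma \ref{lem:rates} with $\omega_k=\ell^{-1}\int_0^Tp_t(k_1-k)p_t(k_2-k)\,dt\le1/\ell$. It shows that replacing $r$ by $a$ causes an $L^1$ error of $o(s\ell)=o(W^2)$. If $l<n$, then $k_1\le C\ell$, and the resulting integral is $O(a\sqrt\ell)=o(W^2)$. If $l\ge n$, then $k_1,k_2\ge T-C\ell$, so the restriction $k\ge1$ is negligible. The local limit theorem then gives $W^2(\int_0^\tau\varphi_{2t}(z_1-z_2)\,dt+o(1))$.

We now use the martingale central limit theorem \cite{ls}: martingales started at zero, whose jumps tend uniformly to zero and whose terminal predictable variations converge in probability to a constant, have asymptotically normal terminal values with that variance. Applied to linear combinations, it proves the claim.

It remains to check that joint convergence survives the operations in the recursion. This is clear for sums and for $\cM_{\alpha W}$. The moment bounds survive $\cE_{\alpha W}$ because $V$ is finite and the penalty grows linearly in $|k-k'|$. For the same reason, the supremum in $\cE_{\alpha W}$ can be restricted to $|k-k'|\le J$, outside an event whose probability is uniformly small for large $J$. These stages all have the same limiting coordinate, so $\cE_{\alpha W}f$ converges to $\cM_\alpha F$.

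Finally, replacing the average in $P_Tf$ by an empirical average over $J$ independent Poisson samples causes an $L^2$ error of $O(WJ^{-1/2})$. The analogous statement holds for $H_\tau F$. The samples, centered and divided by $\ell$, converge to Gaussians of variance $\tau$. Hence $P_Tf$ converges to $H_\tau F$. It follows that $B_{2n}$ converges to $U_n$, and the moment bounds give convergence of the means.
\end{proof}

\begin{theorem}\label{th2}
Fix $G$ and $\lambda,\beta\in(0,1)$. In the limit \eqref{limit},
\[
S_N/W\to\cK_G(m)<\infty.
\]
Moreover, $\kappa_G=\lim_{m\to\infty}\cK_G(m)/m$ exists, and $\kappa_G/L^2$ lies between two positive absolute constants. In particular,
\[
\lim_{m\to\infty}\ \lim_{\substack{s\to\infty\\N/\ell^2\to m}}\ \frac{W^3}{a^2}\cdot\frac{S_N}N=\kappa_G.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Lower limit.} Let $\tilde u(t)=\int_0^tP_{t-t'}(g\,dt'-dM)$. Since $g\ge0$ and $\int_0^\infty p_t(n)\,dt=1$,
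\[
\tilde u((l+1)T)\ge P_T\tilde u(lT)+Y_l,\qquad\bE\tilde u(2N,i,N)\le S_{i,N}.
\]
By \eqref{eq:w}, $w-\tilde u$ equals $f_t=P_t[w(0)\mathbf 1_{k\ge1}]$ plus an input term common to all processors. Summing \eqref{lead} along shortest paths in $G$ gives $\cM_W\tilde u\le\tilde u+e$, where
\[
e(t,k)=\mathbf 1_{k\ge1}\Big(\sum_i\big(|r_{i,k+1}(t)-a|+g_{i,k+1}(t)\big)+\sum_{i\sim j}|f_t(i,k)-f_t(j,k)|\Big).
\]
Let $B_l$ be the recursion of Lemma \ref{lem:clt} with $\cM_W$. Adding a field that does not depend on the processor commutes with $\cM_W$, so induction gives
\[
\tilde u(2N)\ge B_{2n}-\sum_{l<2n}P_{2N-lT}\,e(lT).
\]
At stage $N$, each term of the sum has mean $o(s)$. For the first part of $e$, this is Lemma \ref{lem:rates}. The second part contributes at most $Cs\Pr[\Pi_{2N}<N]$, because $\bE|h_{i,k}-h_{j,k}|\le Cs$ for $k\le N$ by \eqref{lead} and Proposition \ref{prop:upper}. Thus $\liminf S_N/W\ge\cK^1_n(m)$ for every $n$. This gives $\liminf S_N/W\ge\cK_G(m)$, and $\cK_G(m)$ is finite by Proposition \ref{prop:upper}.

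\medskip\noindent\textbf{Step 2: Upper limit.} Take $\delta=\eps W$ and $\alpha=1-4\eps$. Then $\theta_T\delta\to\eps\sqrt{\lambda L}\,(n/m)^{1/4}$. For fixed large $n$ and all large $s$, Lemma \ref{lem:block} therefore applies, and $\theta_T\le\vartheta$. By \eqref{env}, the fields in \eqref{iterate} satisfy $b_l\le B_l+B_l'$, where $B_l$ is now the recursion with $\cE_{\alpha W}$ and
\[
B_0'=b_0,\qquad B'_{l+1}=P_T\cE_\delta B'_l+R_l.
\]
From \eqref{env}, \eqref{sum}, and \eqref{Rbound},
\[
\bE B'_{2n}(x)\le\theta_T^{-1}\big(\log2+4n\,e^{-\eps\theta_T\delta/100}\big)\le C_\eps Wn^{-1/4}.
\]
Also, $\bE\psi(2N,N)\le o(W)$ by Lemma \ref{lem:psi}(iv). Letting $s\to\infty$ and then $n\to\infty$, we obtain $\limsup S_N/W\le\sup_n\cK_n^\alpha(m)$.

The recursion \eqref{U} is convex in $\alpha$, and hence so is this supremum. By \eqref{scale} it is finite for all $\alpha>0$, so it is continuous. Letting $\eps\to0$ proves the first claim.

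\medskip\noindent\textbf{Step 3: Long pipelines.} Take $\alpha=1$. Each step of \eqref{U} is monotone and convex in $U_l$ and commutes with adding constants. The means $\bE U_l(i,z)$ do not depend on $z$. By Jensen's inequality, $\min_i\bE U_l(i,0)$ is therefore superadditive in $l$. Moreover, $\bE U_n(i,0)=\bE\cM_1U_{n-1}(i,0)$ is $1$-Lipschitz in $i$. Hence
\[
\cK_G(jm)\ge j\,\big(\cK_G(m)-\operatorname{diam}G\big),\qquad j=1,2,\dots.
\]
The function $\cK_G$ is nondecreasing because $S_N$ is. Thus $\liminf_{m'\to\infty}\cK_G(m')/m'\ge(\cK_G(m)-\operatorname{diam}G)/m$ for every $m$, and the limit $\kappa_G$ exists. Theorem \ref{th1} with $\lambda=\beta=1/2$ gives the bounds on $\kappa_G/L^2$.
\end{proof}

\subsection{Two Processors}

To evaluate $\kappa_G$ for two processors, we apply the same argument to an auxiliary diffusion whose speed can be computed.

\begin{theorem}\label{th3}
If $G$ is a single edge, then $|\cK_G(m)-\pi^2m/4|\le1/2$ for all $m>0$. Hence $\kappa_G=\pi^2/4$, and in the iterated limit of Theorem \ref{th2},
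\[
\frac{S_N}N\sim\frac{\pi^2}{4(1-\beta)^3\lambda s}.
\]
\end{theorem}

\begin{proof}
In this proof $W\to\infty$ is a free parameter. Consider \eqref{eq:w} for fields on $\{1,2\}\times\Z$ of period $q$ in $k$, with
\[
Df(k)=\tfrac12[f(k+1)+f(k-1)]-f(k),\qquad g_{i,k}(w)=\big(w(3-i,k)-w(i,k)-W\big)_+,
\]
and with the $M_x$ in one period replaced by independent standard Brownian motions. Put $\Psi_W(z)=\frac12(|z|-W)_+^2$. The difference $\chi=w(1,\cdot)-w(2,\cdot)$ has drift $D\chi-\Psi_W'(\chi)$ and noise of variance $2$ per unit time. It is a gradient diffusion with stationary density
\begin{equation}\label{gibbs}
Z_q(W)^{-1}\prod_{k\in\Z/q\Z}\varphi_2(\chi_{k+1}-\chi_k)\,e^{-\Psi_W(\chi_k)}.
\end{equation}
Start $\chi$ in this law, with $w(0,1,\cdot)=-w(0,2,\cdot)=\chi(0)/2$. By translation invariance,
\[
\av{\bE w(t,i,0)}=t\varpi,\qquad\varpi=\tfrac12\bE(|\chi_0|-W)_+=\frac1{2q}\,\partial_W\log Z_q(W).
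\]
By Proposition \ref{prop:app} in the Appendix, we can choose $q=q(W)\ge W^5$ so that $W^3\varpi\to\pi^2/4$. At time $t=mW^4$ we therefore have $\av{\bE w(t,i,0)}/W\to\pi^2m/4$.

We now verify the ingredients of Theorem \ref{th2}, taking $a=s=L=1$, $\ell=W^2$, and $P_t=e^{tD}$. Let $\psi(t)=P_t|\chi(0)|/2$, so that $\bE\psi\le W/2+\varpi$. Adding $\psi$ to both processors does not change $g$. Hence $u=w-\psi$ satisfies Lemma \ref{lem:psi}(i)--(iii) on all of $\{1,2\}\times\Z$, with $b_0=0$.

The term $g$ is local and $2$-Lipschitz, and the drift at $x$ is nondecreasing in the values at other sites. The field $Y_I$ is Gaussian with variance at most $C\sqrt{|I|}$ for $|I|\le mW^4$, so \eqref{mgf2} holds up to a constant in the exponent. These are the properties used to prove Lemma \ref{lem:block}. The only change is that $\mathcal B_x$ now consists of $x$, its two neighbors in $k$, and the other processor at the same $k$. Accordingly, \eqref{gronwall} is summed against $e^{-|k|}$ before Gronwall's inequality is applied.

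Use $n$ intervals of length $T=mW^4/n$ and the coordinate $z=k/\ell$. By the local limit theorem, the Gaussian fields $Y_l$ converge to $\Xi_l$, so the conclusion of Lemma \ref{lem:clt} holds for $B_n(i,0)$. Step 2 in the proof of Theorem \ref{th2} now gives $\pi^2m/4\le\cK_G(m)+1/2$.

For the other direction, take $\tilde u=w+\psi$ in Step 1. Then $\tilde u(0)\ge0$, $\tilde u((l+1)T)\ge P_T\tilde u(lT)+Y_l$, and $\cM_W\tilde u\le\tilde u+e$ with $e=(|\chi|-W)_+$. Since $\bE e=2\varpi=o(W)$, we obtain $\pi^2m/4+1/2\ge\cK_G(m)$.
\end{proof}

\section{Conclusions}\label{sec5}

In this paper, we have analyzed the stochastic parallel architecture left open in \cite{dbht}, for identical processors on a regular graph with a common Poisson input. For sufficiently long pipelines, we determined the stationary cost of synchronization up to constants that depend only on the load. The graph affects the order of the cost only through the logarithm of its degree. Once the permitted lead exceeds $\sqrt{sL}$, the cost decays as its inverse cube. For a fixed graph and $\beta<1$, the exact asymptotics are governed by coupled stochastic heat equations.

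Several questions remain. Theorem \ref{th1} is uniform in the length of the pipeline, but Theorem \ref{th2} takes $s\to\infty$ before $N/s^2\to\infty$, and we have not proved that these limits can be exchanged. We do not know $\kappa_G$ for any graph other than a single edge. Finally, our constants deteriorate as $\lambda\to1$, where self-throttling is no longer negligible and the exponent may change.

\appendix
\section{Appendix}

\begin{proposition}\label{prop:app}
Let $Z_q(W)$ be the normalization constant in \eqref{gibbs}. One can choose $q=q(W)\ge W^5$ so that $W^3q^{-1}(\partial_W\log Z_q)(W)\to\pi^2/2$ as $W\to\infty$.
\end{proposition}

\begin{proof}
We have $Z_q=\operatorname{Tr}\mathcal T^q$, where $\mathcal T=e^{-\Psi_W/2}H_2e^{-\Psi_W/2}$ is a positive Hilbert--Schmidt operator on $L^2(\R)$. Hence $q^{-1}\log Z_q\to\log\Lambda$ as $q\to\infty$, where $\Lambda=\Lambda(W)\le1$ is the top eigenvalue. The Fourier multiplier of $H_2$ is $e^{-\xi^2}\ge1-\xi^2$. The test function $\cos(\pi z/(2W))\mathbf 1_{|z|\le W}$ therefore gives $\Lambda\ge1-\pi^2/(4W^2)$.

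Conversely, let $\mathcal Tf=\Lambda f$ with $f\neq0$ real, and put $F=H_2(e^{-\Psi_W/2}f)$. Then $H_2(e^{-\Psi_W}F)=\Lambda F$. By Plancherel's identity and $e^{\xi^2}\ge1+\xi^2$,
\[
\int e^{-\Psi_W}F^2\ge\Lambda\int(F^2+F'^2).
\]
Since $1-e^{-\Psi_W}\ge1/3$ for $|z|\ge W+1$, it follows that
\[
(1-\Lambda)\int F^2\ge\Lambda\Big(\int F'^2+\frac13\int_{|z|\ge W+1}F^2\Big)\ge\Lambda\,\nu^2\int F^2.
\]
Here $\nu^2$ is the ground state energy of a finite square well: $\nu$ is the smallest positive root of $\nu\tan(\nu(W+1))=\sqrt{1/3-\nu^2}$, so $\nu\sim\pi/(2W)$. The two bounds show that $W^2\log\Lambda(W)\to-\pi^2/4$.

The integrand defining $Z_q$ is jointly log-concave in $(\chi,W)$. Marginals of log-concave functions are log-concave \cite{prekopa}, so $q^{-1}\log Z_q$ is concave in $W$, and its convergence to $\log\Lambda$ is locally uniform. Choose $q\ge W^5$ so that the two functions differ by at most $W^{-3}$ on $[W/2,2W]$. By concavity, the derivative at $W$ lies between the difference quotients over $[W,(1+\eta)W]$ and $[(1-\eta)W,W]$. Letting $W\to\infty$ and then $\eta\to0$ proves the claim.
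\end{proof}

\end{document}
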